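\documentclass[10pt]{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand\dr{\,\mathrm{d}r}
\newcommand\ds{\,\mathrm{d}s}
\newcommand\dx{\,\mathrm{d}x}

\numberwithin{equation}{section}

\title{Controllability of an evolution equation with non-smooth dissipation from a small subdomain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
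We ask which states of a viscous evolution equation with $L^1$-dissipation can be reached if the control acts only on a small open set. Without the non-smooth term, the elastic force outside this set cannot be influenced at all. We show that in dimension $d\ge2$ the friction can be made to imitate every distributed control of modulus at most one. The minimal time for approximate controllability then equals the viscosity times a Funk distance, however small the control set is. For $d=1$ this fails, and the distance has to be replaced by the Funk length of the target profile. Finally, we prove that for $d\ge2$ the force patterns reachable with controls of norm at most $M$ have metric entropy of order $(\log M)^{d-1}$, up to a factor $\log\log M$.
\end{abstract}

{\small
\noindent{\bf Keywords:} approximate controllability, dry friction, minimal time, Funk metric, metric entropy.

\medskip
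\noindent{\bf AMS subject classification:} 93B05, 93B03, 49J40, 35K70.
}

\section{Introduction}

This article deals with the controllability of the following evolution problem. Fix a bounded Lipschitz domain $\Omega\subset\R^d$, a time interval $I:=(0,T)$, and a viscosity $\sigma>0$. The dissipation and the energy
\[
\mathcal D(w):=\int_\Omega |w|+\frac\sigma2|\nabla w|^2\dx,\qquad
\mathcal E(z,g):=\int_\Omega\frac12|\nabla z|^2-zg\dx,\qquad w,z\in H^1_0(\Omega),
\]
generate the inclusion
\begin{equation}\label{state}
0\in\partial|\dot z|-\Delta z-\sigma\Delta\dot z-g\quad\text{in }I\times\Omega,\qquad z(0)=z_0 .
\end{equation}
Geiger and Wachsmuth \cite{GW} derived optimality conditions for this system with a control $g$ acting on all of $\Omega$. We restrict the control to a nonempty open set $\omega\subset\Omega$. Which states can then be reached, how long does it take, and how large must the control be?

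At first sight one expects very little. If the friction term $\partial|\dot z|$ is deleted, then $\Delta z(t)=e^{-t/\sigma}\Delta z_0$ outside $\omega$ for every control, and friction only opposes the motion. It turns out that friction is what makes the system controllable. We prove the following.
\begin{enumerate}
\item For $d\ge2$, a state $z_1$ is approximately reachable at time $T$ if and only if
\begin{equation}\label{reach}
|\Delta z_1-e^{-T/\sigma}\Delta z_0|\le1-e^{-T/\sigma}\qquad\text{a.e.\ in }\Omega\setminus\omega .
\end{equation}
We also determine the closure of the set of all trajectories (Theorem \ref{thm:traj}).
\item For $d=1$, every oscillation of the target takes additional time. We compute the minimal time from rest exactly when $\omega$ is an interval (Theorem \ref{thm:1d}).
\item For $d\ge2$, controls of norm at most $M$ can store about $(\log M)^{d-1}$ bits in the elastic force $\Delta z(T)$ outside $\omega$ (Theorem \ref{thm:entropy}).
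\end{enumerate}
Condition \eqref{reach} has a geometric meaning. The possible friction forces form the convex set $K=\{|v|\le1\}$ of \cite{GW}. For $\Delta z_0\in K$, the condition says that, after restriction to $\Omega\setminus\omega$, the Funk distance in $K$ from $\Delta z_0$ to $\Delta z_1$ is at most $T/\sigma$. We refer to \cite{PT} for this non-symmetric metric and its Finsler description.

We next review related work. The literature on \eqref{state} and its relatives concentrates on optimality conditions. See \cite{SWW} for $\sigma=0$, \cite{BC} for strong stationarity in a scalar rate-independent problem, and \cite{Betz} for viscous history-dependent problems. Controllability of a parabolic equation with hysteresis is proven in \cite{GK}, with a control distributed over the whole domain. The minimal time function of a sweeping process is studied in \cite{CP}. If $\partial|\dot z|$ is replaced by $\dot z$, then \eqref{state} becomes a linear pseudo-parabolic equation, which is not null controllable from a fixed subdomain \cite{CS}. None of these results applies to our question, and we know of no controllability result for \eqref{state} with localized controls.

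Several ideas in the proofs come from elsewhere. Reznik and Canny \cite{RC} showed that a vibrating rigid plate can exert prescribed mean friction forces on finitely many parts. Section \ref{sec:multi} establishes a continuum version of this effect. It relies on Runge approximation, which was used for the control of fluids in \cite{GH}. The construction in Section \ref{sec:1d} resembles the way in which memory curves of hysteresis operators are written \cite{BSp}. Entropy arguments yield instability for inverse problems in \cite{Man} and non-controllability in \cite{Shi}. In our case the reachable forces are dense in a non-compact set, and the task is to find the growth of the entropy with the size of the control at a fixed accuracy.

\subsubsection*{Notation and function spaces}
We write $H:=L^2(\Omega)$, $V:=H^1_0(\Omega)$, $Q:=I\times\Omega$, and $D:=\Omega\setminus\omega$. The state space is
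\[
W:=\{z\in V\mid\Delta z\in H\},\qquad\|z\|_W:=\|\Delta z\|_H,
\]
and $G:=(-\Delta)^{-1}:H\to W$ is the Green operator. Functions on subsets of $\Omega$ are extended by zero. As in \cite{GW}, admissible controls are of class $H^1$ in time and vanish initially:
\[
\mathcal G_\omega:=\{g\in H^1(I,L^2(\omega))\mid g(0)=0\}.
\]
For a ball $B$, the concentric ball with $r$ times the radius is $rB$. The letters $c,C$ denote positive constants, which may change from line to line.

\section{The problem with localized controls}

\begin{definition}
Let $z_0\in W$ and $g\in L^2(I,H)$. A function $z\in H^1(I,V)$ with $z(0)=z_0$ solves \eqref{state} if the friction force
\[
\lambda:=g+\Delta z+\sigma\Delta\dot z
\]
belongs to $L^\infty(Q)$ and satisfies $\lambda\in\partial|\dot z|$ a.e.\ in $Q$. We then write $z=\mathcal S(g)$. A state $z_1\in W$ is approximately reachable at time $T$ if it lies in the closure of $\{\mathcal S(g)(T)\mid g\in\mathcal G_\omega\}$ in $W$.
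\end{definition}

By \cite[Lemma 2.2]{GW}, this is the solution concept used there. The first lemma separates the contribution of the control from that of the friction.

\begin{lemma}\label{lem:split}
For $z_0\in W$ and $g\in L^2(I,H)$ there is exactly one solution $z$, and $z\in H^1(I,W)$. Define $a,p\in H^1(I,H)$ by
\begin{equation}\label{ap}
\sigma\dot a+a=g,\quad a(0)=0,\qquad\qquad\sigma\dot p+p=\lambda,\quad p(0)=\Delta z_0 .
\end{equation}
Then
\begin{equation}\label{split}
\Delta z=p-a,\qquad\sigma\dot z=\sigma G\dot a+G(p-\lambda),\qquad|p|\le\max\{1,|\Delta z_0|\}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\mathcal D$ is strongly convex, $(\partial\mathcal D)^{-1}:V^*\to V$ is single-valued and Lipschitz continuous. Hence \eqref{state} is the uniquely solvable initial value problem $\dot z=(\partial\mathcal D)^{-1}(g+\Delta z)$ in $V$. The functions $\Delta z$ and $p-a$ solve the same linear initial value problem in $V^*$, so they coincide. Applying $G$ to $-\sigma\Delta\dot z=\sigma\dot a+p-\lambda$ gives the second identity. The bound on $p$ follows from $|\lambda|\le1$.
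\end{proof}

Note that the term $G(p-\lambda)$ is bounded independently of the control. We will also need a local form of the $L^1$-contraction principle of Brezis and Strauss \cite{BS}.

\begin{lemma}\label{lem:kato}
Let $O\subset\Omega$ be open. For $i=1,2$, let $y_i\in H^1(O)$, $f_i\in L^2(O)$, and $\lambda_i\in\partial|y_i|$ satisfy $\lambda_i-\Delta y_i=f_i$ in $O$. Let $\chi\in C^\infty(\R^d)$ be nonnegative on $O$, and suppose that $\chi|_O$ or $y_1-y_2$ belongs to $H^1_0(O)$. Then
\[
\int_O\chi|\lambda_1-\lambda_2|\dx\le\int_O\chi|f_1-f_2|\dx-\int_O\nabla|y_1-y_2|\cdot\nabla\chi\dx .
\]
\end{lemma}

\begin{proof}
The function $y:=y_1-y_2$ is in $H^2_{\rm loc}(O)$, so $\Delta y=0$ a.e.\ on $\{y=0\}$. On $\{y\ne0\}$, monotonicity gives $|\lambda_1-\lambda_2|=\sign(y)(\lambda_1-\lambda_2)$. Therefore
\[
|\lambda_1-\lambda_2|\le|f_1-f_2|+\sign(y)\Delta y\qquad\text{a.e.\ in }O.
\]
With $\beta_k(r):=\max\{-1,\min\{1,kr\}\}$ we have $\chi\beta_k(y)\in H^1_0(O)$, and thus
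\[
\int_O\chi\beta_k(y)\Delta y\dx\le-\int_O\beta_k(y)\nabla y\cdot\nabla\chi\dx .
\]
The claim follows for $k\to\infty$.
\end{proof}

\begin{lemma}\label{lem:cont}
The map $\mathcal S:L^2(I,H)\to H^1(I,W)$ is continuous.
\end{lemma}

\begin{proof}
Let $g_n\to g$, and set $v_n:=\Delta\mathcal S(g_n)$, $v:=\Delta\mathcal S(g)$. Lemma \ref{lem:kato} with $O=\Omega$ and $\chi=1$ yields, a.e.\ on $I$,
\[
\|\lambda_n-\lambda\|_{L^1(\Omega)}\le\|g_n-g\|_{L^1(\Omega)}+\|v_n-v\|_{L^1(\Omega)} .
\]
Since $\sigma\dot v_n+v_n=\lambda_n-g_n$, Gronwall's inequality shows $v_n\to v$ in $C(\bar I,L^1(\Omega))$. Hence $\lambda_n\to\lambda$ in $L^1(Q)$, and also in $L^2(Q)$ because $|\lambda_n|\le1$. The equation for $v_n$ now gives $v_n\to v$ in $H^1(I,H)$.
\end{proof}

As $\mathcal G_\omega$ is dense in $L^2(I,L^2(\omega))$, we may use controls from the latter space when we prove approximate reachability.

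Finally, we introduce the Funk distance. On the interval $(-1,1)$ it is given by
\begin{equation}\label{funk}
F(u_0,u_1):=\log\max\Big\{\frac{1-u_0}{1-u_1},\frac{1+u_0}{1+u_1}\Big\}\ \ge\ \frac12|u_1-u_0| .
\end{equation}
For functions $v_0,v_1$ with $|v_0|\le1$ on $D$ we put, with $\inf\emptyset=\infty$,
\[
F_D(v_0,v_1):=\inf\{\tau\ge0\mid|v_1-e^{-\tau}v_0|\le1-e^{-\tau}\text{ a.e.\ in }D\}.
\]
The condition on $\tau$ is equivalent to the two inequalities $1\pm v_1\ge e^{-\tau}(1\pm v_0)$. Hence it holds exactly for $\tau\ge F_D(v_0,v_1)$. If $|v_0|,|v_1|<1$ a.e.\ in $D$, then $F_D(v_0,v_1)$ is the essential supremum of $F(v_0(x),v_1(x))$ over $D$.

\section{Reachable states in two and more dimensions}\label{sec:multi}

Throughout this section, $d\ge2$.

\subsection{Formal derivation of a relaxed equation}

We first describe the mechanism informally. Let $f\in L^2(\omega)$, and let the function $a$ in \eqref{ap} be a sawtooth in time, with $\dot a=Af$ during most of each period. If $A$ is large, the first term dominates the formula for $\dot z$ in \eqref{split}. Then $\lambda$ is close to $\sign(Gf)$ most of the time. If the period is very short, then $a$ itself is small, and the control leaves no other trace in $\Delta z=p-a$. So the state should behave like a solution of the linear equation
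\[
\sigma\Delta\dot y+\Delta y=\sign(Gf).
\]
To exploit this, we have to know which signs $Gf$ can have.

\subsection{Sign patterns of potentials}

The following lemma is an instance of Runge approximation, with the usual duality proof.

\begin{lemma}\label{lem:sign}
Let $s:\Omega\to\{-1,1\}$ be measurable and $\eps>0$. Then there is $f\in L^2(\omega)$ such that $s\,Gf\ge1$ outside a set of measure at most $\eps$.
\end{lemma}

\begin{proof}
Take a closed ball $B_0\subset\omega$ with $|B_0|\le\eps/4$. By the theorems of Lebesgue and Vitali, there are disjoint closed balls $B_1,\dots,B_m\subset\Omega\setminus B_0$ and signs $s_j$ such that $\tilde s:=\sum_js_j\mathbf 1_{B_j}$ equals $s$ outside a set of measure at most $\eps/2$. Put $E:=B_1\cup\dots\cup B_m$. Since $d\ge2$, paths in $\Omega$ can be diverted around each ball, so $\Omega\setminus E$ is connected.

Let $\psi\in L^2(E)$ be orthogonal to $Gf$ for all $f\in L^2(B_0)$. Then $G\psi$ vanishes on $B_0$. It is harmonic in $\Omega\setminus E$, so it vanishes on all of $\Omega\setminus E$. Choose $\chi\in C_c^\infty(\Omega)$ with $\chi=s_j$ near $B_j$ for $j=1,\dots,m$. As $\Delta\chi=0$ on $E$,
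\[
\int_E\psi\tilde s\dx=\int_\Omega\psi\chi\dx=-\int_\Omega G\psi\,\Delta\chi\dx=0 .
\]
Consequently, there is $f\in L^2(B_0)$ with $\|Gf-2\tilde s\|^2_{L^2(E)}\le\eps/2$. By Chebyshev's inequality, $\tilde s\,Gf\ge1$ on $E$ outside a set of measure at most $\eps/2$.
\end{proof}

\subsection{The closure of the set of trajectories}

We can now show that, in the limit, the bound $|\lambda|\le1$ is all that remains of the friction law.

\begin{theorem}\label{thm:traj}
Let $d\ge2$ and $z_0\in W$. A function $y$ lies in the closure of $\mathcal S(\mathcal G_\omega)$ in $C(\bar I,W)$ if and only if $y\in C(\bar I,W)$, $y(0)=z_0$, and there is a measurable $\bar\lambda:I\times D\to[-1,1]$ with
\begin{equation}\label{relaxed}
\Delta y(t)=e^{-t/\sigma}\Delta z_0+\frac1\sigma\int_0^te^{-(t-r)/\sigma}\bar\lambda(r)\dr\qquad\text{in }D\text{ for all }t\in\bar I .
\end{equation}
\end{theorem}

\begin{proof}
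Every trajectory satisfies \eqref{relaxed} with $\bar\lambda=\lambda$. By weak* compactness, the property passes to limits.

Conversely, let $y$ and $\bar\lambda$ be given, and extend $\bar\lambda$ by zero to $Q$. Let $\bar p$ solve $\sigma\dot{\bar p}+\bar p=\bar\lambda$ with $\bar p(0)=\Delta z_0$. Then $\bar a:=\bar p-\Delta y$ belongs to $C(\bar I,L^2(\omega))$, and $\bar a(0)=0$. By Lemmas \ref{lem:split} and \ref{lem:cont}, it suffices to find $g\in L^2(I,L^2(\omega))$ for which $a-\bar a$ and $p-\bar p$ are small in $C(\bar I,H)$.

\emph{Step 1: reduction to signs.} Let $n\in\N$, $\tau:=T/n$, and $t_k:=k\tau$. Starting from $\tilde p(0):=\Delta z_0$, define recursively
\[
s_k:=\begin{cases}-1&\text{where }\tilde p(t_k)>\bar p(t_k),\\ \phantom{-}1&\text{elsewhere},\end{cases}
\qquad\sigma\dot{\tilde p}+\tilde p=s_k\quad\text{on }(t_k,t_{k+1}).
\]
For $t\in[t_k,t_{k+1}]$ we have
\[
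(\tilde p-\bar p)(t)=e^{-(t-t_k)/\sigma}(\tilde p-\bar p)(t_k)+\frac1\sigma\int_{t_k}^te^{-(t-r)/\sigma}\big(s_k-\bar\lambda(r)\big)\dr .
\]
The product of the two terms is nonpositive, and the second has modulus at most $2\tau/\sigma$. By induction, $|\tilde p-\bar p|\le2\tau/\sigma$.

\emph{Step 2: the control.} Let $\eps\in(0,1)$. Lemma \ref{lem:sign} provides $f_k\in L^2(\omega)$ with $|\{s_kGf_k<1\}|\le\eps$. By \eqref{split}, there is a constant $C_0$ such that $\|G(p-\lambda)(t)\|_H\le C_0$ for all controls and a.a.\ $t$. Fix $A>0$ with $C_0^2\le\eps(\sigma A)^2$.

Divide each $(t_k,t_{k+1})$ into intervals $(r,r+h)$ of equal length. On each of them put
\[
a(t):=\bar a(r)+A(t-r)f_k\qquad\text{for }r\le t\le r+(1-\eps)h ,
\]
and let $a$ return affinely to the value $\bar a(r+h)$ on the remaining part. Then $a\in H^1(I,L^2(\omega))$ and $a(0)=0$. For small $h$ we have $\|a-\bar a\|_{C(\bar I,H)}\le\eps$. We take $g:=\sigma\dot a+a$.

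\emph{Step 3: the friction force.} On the first part of each interval, \eqref{split} reads
\[
\sigma s_k\dot z=\sigma A\,s_kGf_k+s_kG(p-\lambda).
\]
The right-hand side is positive unless $s_kGf_k<1$ or $|G(p-\lambda)|\ge\sigma A$. At these times, therefore, $\lambda(t)=s_k$ outside a set of measure at most $2\eps$. The other times have total length $\eps T$. It follows that $\|p-\tilde p\|_{C(\bar I,H)}\le C\sqrt\eps$. Altogether,
\[
\|\mathcal S(g)-y\|_{C(\bar I,W)}\le C(\tau+\sqrt\eps),
\]
where $C$ depends only on $|\Omega|$, $T$, and $\sigma$.
\end{proof}

\begin{corollary}[Minimal time]\label{cor:time}
Let $d\ge2$ and $z_0,z_1\in W$. Then $z_1$ is approximately reachable at time $T$ if and only if \eqref{reach} holds. If $|\Delta z_0|\le1$ in $D$, this is equivalent to
\[
T\ge\sigma F_D(\Delta z_0,\Delta z_1).
\]
\end{corollary}

\begin{proof}
Necessity follows from \eqref{relaxed}. If \eqref{reach} holds, define $\Delta y$ on $D$ by \eqref{relaxed} with the time-independent function $\bar\lambda:=(\Delta z_1-e^{-T/\sigma}\Delta z_0)/(1-e^{-T/\sigma})$. On $\omega$, interpolate linearly between $\Delta z_0$ and $\Delta z_1$. Then $y(T)=z_1$, and Theorem \ref{thm:traj} applies.
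\end{proof}

The theorem also describes the optimal control problem of \cite{GW} when the control is localized and cheap.

\begin{corollary}\label{cor:cheap}
Let $d\ge2$ and $z_0\in W$, and let $j:C(\bar I,V)\to\R$ be continuous and bounded from below. As $\alpha\searrow0$, the value
\[
\inf_{g\in\mathcal G_\omega}\ j(\mathcal S(g))+\frac\alpha2\|g\|^2_{H^1(I,H)}
\]
converges to the infimum of $j(y)$ subject to
\[
-\sigma\Delta\dot y-\Delta y=f,\qquad y(0)=z_0,\qquad f\in L^2(Q),\qquad|f|\le1\text{ in }I\times D .
\]
\end{corollary}

\begin{proof}
The limit is the infimum of $j$ over $\mathcal S(\mathcal G_\omega)$. Each trajectory is feasible for the second problem, with $f=g-\lambda$. Each feasible $y$ is a limit of trajectories by Theorem \ref{thm:traj}.
\end{proof}

For convex $j$, the non-smooth and non-convex problem thus turns into a convex problem with a linear state equation and box constraints.

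\begin{remark}
Approximate reachability cannot be replaced by exact reachability in Corollary \ref{cor:time}. Let $z_0=0$ and $v:=\Delta z$, and let $\chi\ge0$ be smooth with compact support in the interior of $D$. Denote translation by a small $h\in\R^d$ by a subscript. Lemma \ref{lem:kato} gives
\[
\frac{\mathrm d}{\mathrm dt}\int\chi|v-v_h|\dx\le\int|\dot z-\dot z_h|\,|\Delta\chi|\dx\le C|h|\,\|\dot z\|_V .
\]
Hence $\Delta z(T)$ is locally of bounded variation in the interior of $D$.
\end{remark}

\section{Reachable states in one dimension}\label{sec:1d}

Now let $\Omega=(0,L)$, $\omega=(\alpha,\beta)$ with $0<\alpha<\beta<L$, and $z_0=0$. Lemma \ref{lem:sign} fails here. Instead, each component of $D$ contains a single front, which separates a sticking zone from a sliding zone.

\begin{lemma}\label{lem:front}
Let $g\in L^2(I,L^2(\omega))$, $z=\mathcal S(g)$, and $v:=z''$. Then there are measurable functions $s:I\to[0,\alpha]$ and $\theta:I\to\{-1,1\}$ such that
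\begin{equation}\label{front}
\sigma\dot v(t,x)=\big(\theta(t)-v(t,x)\big)\mathbf 1_{\{x>s(t)\}}\quad\text{a.e.\ in }I\times(0,\alpha),\qquad v(0)=0 .
\end{equation}
\end{lemma}

\begin{proof}
On $(0,\alpha)$ we have $\sigma\dot v+v=\lambda$, so $|v|\le1-e^{-T/\sigma}$. For a.a.\ $t$, the function $w:=\dot z(t)$ belongs to $H^2(0,L)$ and satisfies $\sigma ww''=|w|-wv\ge0$ on $(0,\alpha)$. Thus $w^2$ is convex on $[0,\alpha]$. Since $w(0)=0$, it is nondecreasing. Hence $w$ vanishes on an interval $[0,s(t)]$ and has a strict sign $\theta(t)$ on $(s(t),\alpha]$, which gives \eqref{front}. Both functions are measurable: $s(t)$ is the measure of the zero set of $w$ in $(0,\alpha)$, and we may put $\theta(t)=1$ exactly if $w(\alpha)\ge0$.
\end{proof}

We regard a measurable function $u:(0,\alpha)\to(-1,1)$ as a curve starting at $0$. Its \emph{Funk length} is
\[
\ell(u):=\inf_{|Z|=0}\ \sup\Big\{\sum_{k=1}^nF(u_{k-1},u_k)\ \Big|\ 0<x_1<\dots<x_n<\alpha,\ x_k\notin Z\Big\},
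\]
where $u_0:=0$ and $u_k:=u(x_k)$. The infimum is attained, since countable unions of null sets are null sets. We put $\ell(u):=\infty$ if $|u|\ge1$ on a set of positive measure. For $u\in C^1([0,\alpha])$ with $u(0)=0$ and $|u|<1$, the definition amounts to
\[
\ell(u)=\int_0^\alpha\frac{(u')^+}{1-u}+\frac{(u')^-}{1+u}\dx .
\]
Given $z_1\in W$, let $\ell_-$ be the Funk length of $z_1''$ on $(0,\alpha)$, and let $\ell_+$ be that of $x\mapsto z_1''(L-x)$ on $(0,L-\beta)$.

\begin{theorem}\label{thm:1d}
In the setting of this section, $z_1\in W$ is approximately reachable at time $T$ if and only if
\[
T\ge\sigma\max\{\ell_-,\ell_+\}.
\]
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $v$ be as in Lemma \ref{lem:front}. For $x$ outside a null set, $v(\cdot,x)$ is a Lipschitz solution of \eqref{front}. The same holds at $x=0$ if we set $v(\cdot,0):=0$. Fix two such points $x<\tilde x$, and write $q:=v(\cdot,x)$, $\tilde q:=v(\cdot,\tilde x)$. Then
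\[
F(q,\tilde q)=\max_{\kappa=\pm1}F_\kappa,\qquad F_\kappa:=\log(1-\kappa q)-\log(1-\kappa\tilde q).
\]
For a.a.\ $t$, the derivative of the maximum equals $\dot F_\kappa$ for a maximizing $\kappa$, and such a $\kappa$ satisfies $\kappa q\le\kappa\tilde q$. By \eqref{front},
\[
\sigma\dot F_\kappa=\varphi(\kappa\tilde q)\mathbf 1_{\{\tilde x>s\}}-\varphi(\kappa q)\mathbf 1_{\{x>s\}},\qquad\varphi(r):=1-\frac{1-\kappa\theta}{1-r}.
\]
On $(-1,1)$, the function $\varphi$ is nonincreasing and at most $1$. Therefore
\[
\sigma\frac{\mathrm d}{\mathrm dt}F(q,\tilde q)\le\mathbf 1_{\{x\le s(t)<\tilde x\}} .
\]
We sum this inequality over the intervals of a partition. The front $s(t)$ lies in at most one of them, so integration over $I$ gives $\sigma\ell(v(T))\le T$. This bound is preserved under a.e.\ convergence, because all profiles have modulus at most $1-e^{-T/\sigma}$ and $F$ is continuous. Hence $\sigma\ell_-\le T$, and $\sigma\ell_+\le T$ by symmetry.

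\emph{Sufficiency.} We first construct a solution on $(0,\alpha)$. Let $u:=z_1''|_{(0,\alpha)}$ and $h\in(0,T)$. Choose points $x_k$ outside an optimal null set $Z$ which divide $(0,\alpha)$ into intervals of length at most $h$. For $k=1,\dots,n$ in turn, run \eqref{front} with
\[
s=x_k,\qquad\theta=\sign(u_k-u_{k-1})\qquad\text{for the time }\sigma F(u_{k-1},u_k).
\]
This stage changes $v$ on $(x_k,\alpha)$ from $u_{k-1}$ to $u_k$ and leaves it unchanged elsewhere. The total duration is at most $\sigma\ell_-\le T$. Afterwards we take $s=\alpha$. The result is the step function with value $0$ on $(0,x_1)$ and value $u_k$ on the interval starting at $x_k$. By \eqref{funk}, its $L^1$-distance from $u$ is at most $2h\ell_-$.

In order to adjust the slope at $x=0$, we overwrite this program on $(T-h,T)$. There we take $s=0$ and a sign $\theta$ with $\theta z_1'(0)\ge0$. This changes $v(T)$ by at most $4h/\sigma$. Define
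\[
z(t,x):=\frac{(t-T+h)^+}{h}\,z_1'(0)\,x+\int_0^x(x-r)v(t,r)\dr .
\]
Since $|v|<1$, the velocity $\dot z(t,x)$ vanishes for $x\le s(t)$ and has the sign $\theta(t)$ for $x>s(t)$. The function $z''+\sigma\dot z''$ equals $v$ in the first region and $\theta$ in the second. So $z$ satisfies the inclusion in \eqref{state} on $I\times(0,\alpha)$ with $g=0$. We proceed in the same way on $(\beta,L)$ and obtain $z(T)\to z_1$ in $H^2$ on both components of $D$ as $h\to0$.

Let $E$ be the bounded linear operator which extends $H^2$-functions from $D$ to $\Omega$ by cubic Hermite interpolation on $\omega$. Put
\[
\hat z(t):=Ez(t)+\frac tT\big(z_1-E(z_1|_D)\big),\qquad
g:=\big(\sign(\partial_t\hat z)-\hat z''-\sigma\partial_t\hat z''\big)\mathbf 1_\omega .
\]
Then $g\in L^2(I,L^2(\omega))$ and $\hat z=\mathcal S(g)$. Moreover, $\hat z(T)-z_1=E(z(T)-z_1|_D)$ tends to zero in $W$. Lemma \ref{lem:cont} completes the proof.
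\end{proof}

\begin{remark}
Let $z_0=0$ and $\Delta z_1=b\sin(kx_1)$ with $0<b<1$ and $k$ large. For $d\ge2$, the time $\sigma\log\frac1{1-b}$ suffices for every $k$. For $d=1$, each period contained in the longer component of $D$ takes the time $2\sigma\log\frac{1+b}{1-b}$. A target whose second derivative has unbounded essential variation on a component of $D$ is not approximately reachable at any time.
\end{remark}

\section{The size of the controls}

For $d\ge2$, fine patterns take no additional time. We now show that they are paid for by the size of the control. Let $d\ge2$ and $z_0=0$, and let $U\subset D$ be open and nonempty. Define
\[
\mathcal R_M:=\big\{\Delta\mathcal S(g)(T)|_U\ \big|\ g\in\mathcal G_\omega,\ \|g\|_{H^1(I,H)}\le M\big\}.
\]
Let $\mathcal H_\eps(M)$ be the logarithm of the largest number of elements of $\mathcal R_M$ whose mutual distances in $L^1(U)$ exceed $\eps$.

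\begin{theorem}\label{thm:entropy}
For every $\eps>0$ there is $C_\eps>0$ such that, for all large $M$,
\begin{equation}\label{upper}
\mathcal H_\eps(M)\le C_\eps(\log M)^{d-1}\log\log M .
\end{equation}
Conversely, there are $\eps_0,c>0$ such that, for $\eps\le\eps_0$ and all large $M$,
\begin{equation}\label{lower}
\mathcal H_\eps(M)\ge c\,(\log M)^{d-1}.
\end{equation}
\end{theorem}

The proof occupies the next two subsections. In both, $B$ is an open ball with $\overline{4B}\subset U$. Constants may depend on $\Omega,\omega,B,T,\sigma$, but not on $M$ or on the parameters $n,\eta$ below. Since $z_0=0$, we have $|p-\lambda|\le2$. By the maximum principle and interior gradient estimates, there is $R_0>0$ with
\begin{equation}\label{R0}
\|G(p-\lambda)(t)\|_{C^1(\bar B)}\le R_0\qquad\text{for all controls and a.a.\ }t .
\end{equation}
We denote by $m_k$ the dimension of the space of homogeneous harmonic polynomials of degree $k$. It satisfies $ck^{d-2}\le m_k\le Ck^{d-2}$ for $k\ge1$.

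\subsection{The lower bound}

We begin by constructing many harmonic polynomials with distinct signs. The binomial weights in the proof are those of Kostlan's random polynomials.

\begin{lemma}\label{lem:poly}
There are $c_1,c_2>0$ with the following property. For every large $n$ there are at least $\exp(c_1n^{d-1})$ harmonic polynomials $P_i$ such that $|P_i|\le e^{Cn}$ on $3B$ and
\[
|\{x\in B\mid P_i(x)\ge2,\ P_j(x)\le-2\}|\ge c_2\qquad\text{for }i\ne j .
\]
\end{lemma}

\begin{proof}
We may assume that $B$ is the unit ball. Let $Y_{k,l}$, $1\le l\le m_k$, be homogeneous harmonic polynomials of degree $k$, orthonormal for the normalized surface measure on $\partial B$. They satisfy $\sum_lY_{k,l}(x)^2=m_k|x|^{2k}$. Consider the vector
\[
\Phi(x):=\Big(\tbinom nk^{1/2}m_{n+k}^{-1/2}\,Y_{n+k,l}(x)\Big)_{0\le k\le n,\ 1\le l\le m_{n+k}}\in\R^\nu,\qquad cn^{d-1}\le\nu\le Cn^{d-1}.
\]
Then $|\Phi(x)|^2=|x|^{2n}(1+|x|^2)^n$. As this function is radial, the components of $\Theta:=\Phi/|\Phi|$ are orthogonal in $L^2(B)$. With the substitution $s=r^2/(1+r^2)$, the mean square over $B$ of the component $(k,l)$ is
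\[
\frac d{m_{n+k}}\int_0^1\binom nk\frac{r^{2k}\,r^{d-1}}{(1+r^2)^n}\dr
\le\frac{2d}{m_{n+k}}\int_0^1\binom nks^k(1-s)^{n-k}\ds=\frac{2d}{(n+1)m_{n+k}} .
\]
Hence
\begin{equation}\label{iso}
\frac1{|B|}\int_B(\xi\cdot\Theta)^2\dx\le Cn^{1-d}|\xi|^2\qquad\text{for all }\xi\in\R^\nu .
\end{equation}
Let $\zeta(r):=\min\{1,(r-1)^+\}$ and
\[
\Psi(\xi,\xi'):=\frac1{|B|}\int_B\zeta(\xi\cdot\Theta)\,\zeta(-\xi'\cdot\Theta)\dx .
\]
By \eqref{iso}, $\Psi$ is Lipschitz continuous with constant $Cn^{(1-d)/2}$. Let $\xi,\xi'$ be independent standard Gaussian vectors. Since $|\Theta|=1$, the expectation of $\Psi$ is an absolute constant $c_0\in(0,1)$.

A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $r$ with probability at most $e^{-r^2/2}$, see \cite{Led}. Thus each of the events $\{\Psi\le c_0/2\}$ and $\{|\xi|>2\sqrt\nu\}$ has probability at most $\exp(-cn^{d-1})$. For small $c_1$, a union bound yields $\lceil\exp(c_1n^{d-1})\rceil$ vectors $\xi_i$ with $|\xi_i|\le2\sqrt\nu$ and $\Psi(\xi_i,\xi_j)>c_0/2$ for $i\ne j$.

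Put $r_0:=(c_0/4)^{1/d}$ and $P_i:=2r_0^{-n}\,\xi_i\cdot\Phi$. Then $|P_i|\le e^{Cn}$ on $3B$. The set of $x\in B$ with $|x|\ge r_0$, $\xi_i\cdot\Theta(x)>1$, and $\xi_j\cdot\Theta(x)<-1$ has measure at least $c_0|B|/4$. On this set $|\Phi|\ge r_0^n$, so $P_i\ge2$ and $P_j\le-2$.
\end{proof}

The next lemma is a variant, for interior sources, of the quantitative Runge theorem of R\"uland and Salo \cite[Theorem 3]{RS}.

\begin{lemma}\label{lem:runge}
There is $\mu\ge1$ with the following property. If $P$ is harmonic with $|P|\le A$ on $3B$ and $\delta>0$, then there is $f\in L^2(\omega)$ with $\|Gf-P\|_{L^2(B)}\le\delta$ and $\|f\|_H\le C\delta(A/\delta)^\mu$.
\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty(2B)$ be equal to $1$ near $\bar B$, and let $\Sigma$ be the support of $\nabla\chi$. For $\psi\in L^2(B)$, the function $u:=G\psi$ is harmonic in the connected open set $\Omega\setminus\bar B$. This set contains $\omega$ and the compact set $\Sigma$. The three-balls inequality along a chain of balls, see \cite{ARRV}, gives $\|u\|_{L^2(\Sigma)}\le C\|u\|_{L^2(\omega)}^\vartheta\|u\|_H^{1-\vartheta}$ for some $\vartheta\in(0,1)$ independent of $\psi$. With $\mu:=1/\vartheta$, Young's inequality yields
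\[
\int_B\psi P\dx=-\int_\Sigma u\,\Delta(\chi P)\dx\le CA\|u\|_{L^2(\Sigma)}
\le\delta\|\psi\|_{L^2(B)}+C\delta(A/\delta)^\mu\|G\psi\|_{L^2(\omega)} .
\]
The right-hand side is the support function of the convex and weakly compact set
\[
\{r+Gf|_B\mid\|r\|_{L^2(B)}\le\delta,\ f\in L^2(\omega),\ \|f\|_H\le C\delta(A/\delta)^\mu\}.
\]
By the separation theorem, $P$ belongs to this set.
\end{proof}

\begin{proof}[Proof of \eqref{lower}]
We apply Lemma \ref{lem:runge} with $\delta^2=c_2/4$ to the polynomials of Lemma \ref{lem:poly}. This gives $f_i\in L^2(\omega)$ with $\|f_i\|_H\le e^{Cn}$. By Chebyshev's inequality, for $i\ne j$ there is a set $E_{ij}\subset B$ of measure at least $c_2/2$ on which $Gf_i\ge1$ and $Gf_j\le-1$.

Put $b:=2R_0/(\sigma T)$ and $g_i(t):=b(t^2+2\sigma t)f_i$. Then $g_i\in\mathcal G_\omega$ and $a_i(t)=bt^2f_i$. By \eqref{split} and \eqref{R0}, the corresponding friction forces satisfy $\lambda_i=1$ and $\lambda_j=-1$ on $(T/2,T)\times E_{ij}$. Hence, on $E_{ij}$,
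\[
\Delta z_i(T)=\frac1\sigma\int_0^Te^{-(T-r)/\sigma}\lambda_i(r)\dr\ge\big(1-e^{-T/(2\sigma)}\big)^2,
\]
and $-\Delta z_j(T)$ obeys the same bound. So the mutual $L^1(U)$-distances of these functions exceed some $\eps_0>0$ independent of $n$. As $\|g_i\|_{H^1(I,H)}\le e^{Cn}$, the claim follows with $n:=\lfloor C^{-1}\log M\rfloor$.
\end{proof}

\subsection{The upper bound}

We first count the friction forces that can occur at one instant, and then follow the evolution. Let $K_B$ be the closed unit ball of $L^\infty(B)$. For $v\in K_B$ and $\gamma\in H^1(B)$, the problem
\begin{equation}\label{local}
\lambda-\Delta y=v,\qquad\lambda\in\partial|y|\quad\text{in }B,\qquad y-\gamma\in H^1_0(B)
\end{equation}
is the optimality system of a strictly convex and coercive problem. It has a unique solution, and we write $\lambda=\Lambda(v,\gamma)$.

If $B$ has center $x_B$ and radius $r_B$, put $\phi(x):=1-|x-x_B|^2/r_B^2$ and $\|u\|_\phi:=\int_B\phi|u|\dx$. We use Lemma \ref{lem:kato} with $\chi=\phi$ and integrate by parts. Since $\Delta\phi\le0$, this gives
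\begin{equation}\label{lip}
\|\Lambda(v_1,\gamma_1)-\Lambda(v_2,\gamma_2)\|_\phi\le\|v_1-v_2\|_\phi+C\|\gamma_1-\gamma_2\|_{L^1(\partial B)} .
\end{equation}

Let $\mathcal P_n$ be the space of harmonic polynomials of degree at most $n$, so that $\dim\mathcal P_n\le Cn^{d-1}$. We need two known results.
\begin{itemize}
\item[(H)] (Haussler \cite{Hau}.) Let a class of measurable functions $B\to[0,1]$ have pseudo-dimension at most $\nu$, and let $0<\kappa\le1$. Then a subset whose mutual $L^1$-distances exceed $\kappa|B|$ has at most $e(\nu+1)(2e/\kappa)^\nu$ elements. This applies to the compositions of a fixed nondecreasing function $\R\to[0,1]$ with the elements of a $\nu$-dimensional space of functions.
\item[(W)] (Wongkew \cite{Won}.) Let $P\ne0$ be a polynomial of degree at most $n$, and let $0<h\le1/n$. Then the $h$-neighborhood of $\{P=0\}\cap B$ has measure at most $Cnh$.
\end{itemize}

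The point of the next lemma is that it requires no bound on the size of the polynomials.

\begin{lemma}\label{lem:static}
Let $v\in K_B$, $\|\rho\|_{C^1(\bar B)}\le R_0$, $n\ge2$, and $\eta\in(0,1)$. Then the set $\{\Lambda(v,\rho+P)\mid P\in\mathcal P_n\}$ contains a $C\eta$-net for the $L^1(B)$-norm with at most $\exp(Cn^{d-1}\log(n/\eta))$ elements. The constants do not depend on $v$ and $\rho$.
\end{lemma}

\begin{proof}
Let $P_1,P_2\in\mathcal P_n$, and let $(y_i,\lambda_i)$ solve \eqref{local} with $\gamma=\rho+P_i$. The function $r_i:=y_i-P_i$ has boundary values $\rho$ and satisfies $|\Delta r_i|\le2$. By the maximum principle, $|r_i|<R$ with a constant $R\ge1$ depending only on $R_0$ and $B$. Let $\pi_i$ be the truncation of $P_i$ to $[-2R,2R]$. Then $\pi_i+r_i$ has the same sign as $y_i$, so
\begin{equation}\label{trunc}
\lambda_i\in\partial|\pi_i+r_i| .
\end{equation}
Put $\kappa:=\eta^6/n^4$. By (H), the set of all truncations contains a $\kappa$-net in $L^1(B)$ of the asserted cardinality. It therefore suffices to prove that
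\[
\|\pi_1-\pi_2\|_{L^1(B)}\le\kappa\qquad\text{implies}\qquad\|\lambda_1-\lambda_2\|_{L^1(B)}\le C\eta .
\]

The difference $r:=r_1-r_2\in H^1_0(B)$ solves $\Delta r=\lambda_1-\lambda_2$. From \eqref{trunc} and monotonicity we get
\begin{equation}\label{rsmall}
\int_B|\nabla r|^2\dx=-\int_B(\lambda_1-\lambda_2)r\dx\le\int_B(\lambda_1-\lambda_2)(\pi_1-\pi_2)\dx\le2\kappa .
\end{equation}
Let $O:=\{x\in B\mid|P_1(x)|<2R,\ |P_2(x)|<2R\}$. On $B\setminus O$, one of the $\pi_i$ has modulus $2R$. By \eqref{trunc}, we have $\lambda_1=\lambda_2$ there unless $|\pi_1-\pi_2|>R$. Hence
\[
\int_{B\setminus O}|\lambda_1-\lambda_2|\dx\le2\kappa .
\]
On $O$ we have $y_1-y_2=\pi_1-\pi_2+r$, so $\|y_1-y_2\|_{L^1(O)}\le C\sqrt\kappa$ by \eqref{rsmall}.

Let $h:=\eta/n$. By mollification there is $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $|\Delta\chi|\le Ch^{-2}$, which equals $1$ at all points of $O$ with distance at least $h$ from $\partial O$. The boundary $\partial O$ is contained in the union of $\partial B$ and the level sets $\{P_i=\pm2R\}\cap B$ of those $P_i$ that are not constant. By (W), $|O\cap\{\chi<1\}|\le Cnh$. Lemma \ref{lem:kato} now gives
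\[
\int_O|\lambda_1-\lambda_2|\dx\le Cnh+\int_O|y_1-y_2|\,\Delta\chi\dx\le Cnh+Ch^{-2}\sqrt\kappa\le C\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{upper}]
Fix $B$ and $\eta\in(0,1)$. Let $M$ be large, depending on $\eta$, and put $n:=\lceil2\log_2M\rceil$. Let $z=\mathcal S(g)$ with $g\in\mathcal G_\omega$ and $\|g\|_{H^1(I,H)}\le M$. On $B$, the function $v:=\Delta z$ satisfies
\[
\sigma\dot v+v=\lambda=\Lambda(v,\sigma\dot z),\qquad v(0)=0 .
\]

\emph{Step 1: a finite list of forces.} By \eqref{ap}, $\|\sigma\dot a(t)\|_H\le CM$. Thus $\sigma G\dot a(t)$ is harmonic in $4B$ and bounded by $CM$ on $3B$. The homogeneous term of degree $k$ in its Taylor series at $x_B$ is harmonic and bounded by $CMm_k^{1/2}3^{-k}$ on $\bar B$. So $\sigma G\dot a(t)$ differs on $\bar B$ from an element of $\mathcal P_n$ by at most $CM2^{-n}\le\eta$.

By the Arzel\`a--Ascoli theorem, the closed ball of radius $R_0$ in $C^1(\bar B)$ contains a finite $\eta$-net $\rho_1,\dots,\rho_J$ for the maximum norm. For $\hat v\in K_B$, let $\mathcal N(\hat v)\subset K_B$ be the union of the nets provided by Lemma \ref{lem:static} for the pairs $(\hat v,\rho_j)$. This set does not depend on $g$, and
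\[
\#\mathcal N(\hat v)\le N:=J\exp\big(Cn^{d-1}\log(n/\eta)\big).
\]
Combining \eqref{split}, \eqref{R0}, and \eqref{lip}, we obtain
\begin{equation}\label{dist}
\dist_\phi\big(\lambda(t),\mathcal N(\hat v)\big)\le\|v(t)-\hat v\|_\phi+C\eta\qquad\text{for a.a.\ }t\in I .
\end{equation}

\emph{Step 2: time stepping.} The force may oscillate rapidly in time, so we approximate only its averages. Put $m:=\lceil\eta^{-2}\rceil$, $t_k:=kT/m$, and $q:=e^{-T/(m\sigma)}$. Then
\[
v(t_{k+1})=q\,v(t_k)+(1-q)\bar\lambda_k ,
\]
where $\bar\lambda_k$ is a weighted mean of $\lambda(t)$ over $(t_k,t_{k+1})$. Let $\hat v_0:=0$. Suppose that $\hat v_k\in K_B$ has been defined, and set $e_k:=\|v(t_k)-\hat v_k\|_\phi$. We have $|\dot v|\le2/\sigma$, and the distance to a convex set is a convex function. Hence \eqref{dist} implies
\[
\dist_\phi\big(\bar\lambda_k,\operatorname{conv}\mathcal N(\hat v_k)\big)\le e_k+C\eta .
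\]
Now we use Maurey's sampling argument \cite{Pis}. A point of the convex hull is the expectation of a random element of $\mathcal N(\hat v_k)$. The average of $m$ independent copies approximates it in $L^2(B)$ with mean square error at most $|B|/m$. So there is an average $\mu_k$ of $m$ elements of $\mathcal N(\hat v_k)$, repetitions allowed, with $\|\bar\lambda_k-\mu_k\|_\phi\le e_k+C\eta$. For $\hat v_{k+1}:=q\hat v_k+(1-q)\mu_k\in K_B$ we find
\[
e_{k+1}\le e_k+(1-q)C\eta .
\]
Since $m(1-q)\le T/\sigma$, it follows that $\|v(T)-\hat v_m\|_\phi\le C\eta$. Given $\hat v_k$, there are at most $N^m$ possible values of $\hat v_{k+1}$. As $g$ varies, $\hat v_m$ therefore takes at most $N^{m^2}$ values.

\emph{Step 3: covering $U$.} Choose a compact set $U'\subset U$ with $|U\setminus U'|\le\eps/4$, and cover it by finitely many balls $\frac12B$ with $\overline{4B}\subset U$. Note that $\phi\ge3/4$ on $\frac12B$. If two controls lead to the same $\hat v_m$ for each of these balls, then the corresponding elements of $\mathcal R_M$ have $L^1(U)$-distance at most $\eps/2+C_\eps\eta$. Fix $\eta$ so that this is at most $\eps$. Then $m$, $J$, and the number of balls do not depend on $M$, and we conclude that $\mathcal H_\eps(M)\le C_\eps n^{d-1}\log n$.
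\end{proof}

As a consequence, the cost of a typical pattern grows faster than exponentially with its resolution.

\begin{corollary}
Let $U\subset D$ be an open cube, divided into $k^d$ equal subcubes, and let $0<b\le1-e^{-T/\sigma}$. Consider the $2^{k^d}$ functions on $U$ that are equal to $b$ or $-b$ on each subcube. Each of them lies in the $L^1(U)$-closure of $\bigcup_M\mathcal R_M$. However, there is $c>0$ such that, for
\[
M=\exp\Big(c\,\big(k^d/\log k\big)^{1/(d-1)}\Big),
\]
the proportion of these functions within distance $b|U|/8$ of an element of $\mathcal R_M$ tends to zero as $k\to\infty$.
\end{corollary}

\begin{proof}
The first claim follows from Corollary \ref{cor:time}. Let $\eps:=b|U|/8$, and take a maximal $\eps$-separated subset of $\mathcal R_M$. Each function in question is within distance $2\eps$ of a point of this subset. Two functions assigned to the same point differ on at most $k^d/4$ subcubes. By Hoeffding's inequality, the proportion is therefore at most $\exp(\mathcal H_\eps(M)-k^d/8)$. For small $c$, this tends to zero by \eqref{upper}.
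\end{proof}

\section{Conclusion and outlook}

The non-smooth dissipation, which is the main obstacle to optimality conditions for \eqref{state}, is also the only channel through which a localized control can change the elastic force elsewhere. For $d\ge2$, a small control set achieves in the limit everything that the bound on the friction force permits. For $d=1$, the motion is governed by one front on each side of the control interval, and the minimal time is a length instead of a distance.

We do not know whether the factor $\log\log M$ in \eqref{upper} can be removed. It also remains open to characterize the exactly reachable states for $d\ge2$, and to determine the cost of approximating an individual target.

\end{document}
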